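# Time Bounded Universal Agents without Proof Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter's agent AIξ$^{tl}$ follows, in each cycle, the program of length $\le l$ and time $\le t$ with the highest provably valid claim about future credit. His main theorem compares claims only. It needs an exponentially long proof search and time $2^l t$ per cycle. For episodic and discounted horizons of length at most $H$ we construct an agent that needs no proofs. It outbids every valid program, and it earns what it claims. Its true value is also at least that of every bounded program, valid or not, on every set of cycles that a bounded program can select. This holds in every environment, with total error $\tilde O(\sqrt{2^lHT})$ over $T$ cycles, which is nearly optimal. For non-incremental programs we remove the factor $2^l$ from the computation time: about $t/\varepsilon$ steps per cycle give asymptotic error rate $\varepsilon$. When programs are black boxes, the factor $1/\varepsilon$ is necessary, and for incremental programs so is the factor $2^l$.

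## 1 Introduction

**Time bounded intelligence:** The universal agent AIξ of [Hut00] is uncomputable. Its computable substitute $p^*$ runs all programs of length $\le l$ for $t$ steps per cycle. Each program proposes an output and claims a value. Only programs with a proof, of length $\le l_P$, that they never overclaim are admitted, and the highest claim wins. The main theorem of [Hut00] states that $p^*$ always claims at least as much as every admitted program, written $p^*\succeq^c p$. The setup time is $O(l_P2^{l_P})$ and the time per cycle is $O(2^lt)$.

Hutter lists four limitations:

- The two exponential costs are prohibitive.
- A good program that cannot justify its outputs is ignored.
- A program may be unable to continue the strategy of another.
- A valid program may have no short proof of validity.

The third is more serious than it looks. Take episodes of two cycles, with credit only in the second. The credit is $1$ if the two outputs agree and a small $\varepsilon$ otherwise. One program always outputs $0$ and claims $1$, then $0$. Another always outputs $1$ and claims $0$, then $\varepsilon$. Both are valid, and either alone earns $1$. The best vote between them claims $1$ and earns $\varepsilon$ in every episode.

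**Main idea:** We replace the vote by a lottery. In each cycle, stakes are placed on programs. Old stakes decay at the rate at which future credit is discounted. The agent obeys one ticket, and each ticket is in control with probability proportional to its decayed stake. A program can thus be interrupted at any moment, yet the credits received under its ticket estimate what it would have earned *without* interruption. These estimates allow us both to learn the stakes and to audit the claims, so that proofs become unnecessary.

**Contents:** Section 2 defines values, claims and tests. Section 3 analyzes the lottery. Section 4 constructs the agent and proves the main theorem, which contains Hutter's conclusion for the horizons considered. Section 5 removes the factor $2^l$ for non-incremental programs. Section 6 gives lower bounds. Sections 7 and 8 discuss limitations and conclude.

**History & References:** Later computable variants of AIξ change the model class [Ven11, Kat19]. The model-free agent of [Kim26] is asymptotically $\varepsilon$-optimal under a grain of truth assumption. None of these bounds the loss against all time bounded programs in arbitrary environments. The methods of [Hut02, Sch07] retain proof search. In [Hut02] it serves to turn a multiplicative constant into an additive one, as sampling does in our Section 5.

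The closest work on unproved claims is that of Oesterheld, Demski and Conitzer [Oes23], whose auction is related to Baum's economies [Bau99]. Their agents asymptotically do not overestimate, and they match the promises of hypotheses that keep them. Parts (b) and (c) of our theorem follow this pattern. Their theory concerns the reward of the current round only, so interruption does not arise.

Expert algorithms for reactive environments [Far06, Pol05] hand over control for whole phases and compare long run averages. Values along the agent's own history are used as a criterion in [Liu20] for Markov processes, and in [Ele25] for general environments, where estimators are given. Our tests are the time selection functions of [Blu07]. For $H=1$, part (a) of our theorem is essentially the sleeping experts bound of [Ngu24], and we claim no novelty in that case. A test followed by a takeover resembles the coarse trigger deviations of [Far21], which are defined for a game that is restarted.

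We use exponential weights [Aue02] and implicit exploration [Neu15]. As a sampling scheme, the lottery is weighted reservoir sampling with decay [Efr06, Cor09]. The committee argument in Section 5 is the one behind stable lotteries [Che20]. To our knowledge, the guarantees for delayed credit without resets, and at a cost per cycle free of $2^l$, are new.

## 2 Values, Claims and Tests

**Environments:** In cycle $k$ the agent outputs $y_k$ and receives an input containing a credit $c_k$. Credits come from a finite set of rationals in $[0,1]$. An *environment* $\rho$ assigns a distribution of the next input to every history and output. Nothing else is assumed. A chronological semimeasure, such as Hutter's $\xi$, becomes an environment if its missing mass leads to a terminal input with credit $0$ forever.

**Horizons:** The agent is given rationals $h_k\in[1,H]$ of $O(\log(kH))$ bits, where $H$ is an integer. Put $\eta_k=1/h_k$ and $\beta_k=1-\eta_k$. The *return* $V_k\in[0,1]$ is defined by
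$$V_k=\eta_kc_k+\beta_kV_{k+1}.$$
Constant $h_k$ gives geometric discounting. If the cycles are grouped into episodes, $m_k$ is the last cycle of the current episode and $h_k=m_k-k+1$, then $V_k=(c_k+\dots+c_{m_k})/h_k$. This is Hutter's credit sum, normalized. The environment need not be reset between episodes.

A bar denotes the complement, as in $\bar c_k=1-c_k$. The *trace* of numbers $\sigma_n\in[0,1]$ is $Q_n=\beta_{n-1}Q_{n-1}+\sigma_n$ with $Q_0=0$. Induction and telescoping give
$$Q_n\le H,\qquad \sum_{n\le m}\eta_nQ_n=\sum_{n\le m}\sigma_n-\beta_mQ_m. \tag{1}$$

**Programs:** Let $P$ consist of all programs of length $\le l$, stopped after $t$ steps per cycle, and one program that always claims $0$. Write $N=|P|$, so that we may assume $2\le N\le2^{l+1}$. As in [Hut00], a program reads the actual history and may keep its memory between cycles. It prints an output and a nonnegative number, with default values if it runs out of time. This number, divided by $h_k$ and capped at $1$, is its *claim* $w_k^p$. We count time on a random access machine and assume linear time simulation.

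Let $v_k^p$ be the expected return $V_k$, given the actual history, if $p$ is obeyed from cycle $k$ on. Let $v_k^\circ$ be the expected return of our agent $p^\circ$, given the same history. We call $p$ *valid in* $\rho$ if $w_k^p\le v_k^p$ on every history of positive probability.

For episodic horizons, Hutter's predicate VA$(p)$ implies validity in $\xi$. Indeed, his benchmark is the expected credit sum multiplied by the weight of the history, and this weight is at most $1$. Credit that an environment program never delivers is counted as $0$.

**Tests:** Ideally we would have $v_k^\circ\ge v_k^p$ in every cycle, but no computable agent achieves this (Section 7). An average over all cycles is a poor substitute. If each input announces which of two equally likely outputs will be rewarded, a coin tossing agent ties with both constant programs on average.

We therefore let programs select the cycles on which the comparison is made. A *test* $s$ is a member of $P$ whose printed number, capped at $1$, is read as a weight $s_k\in[0,1]$. The weight is fixed before $y_k$ is chosen.

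## 3 The Lottery

**Tickets:** In cycle $n$ finitely many *tickets* are issued. Ticket $i$ names a program and has a *stake* $b_n^i\ge0$, with $\sum_ib_n^i\le1$. The *pot* is the trace
$$W_n=\beta_{n-1}W_{n-1}+\sum_ib_n^i\le H .$$
With probability $b_n^i/W_n$ the new ticket $i$ becomes the *holder*. With the remaining probability $\beta_{n-1}W_{n-1}/W_n$ the previous holder stays. All other tickets are discarded. The agent obeys the holder's program.

If $W_n=0$, there is no holder, the output is arbitrary, and all terms that refer to the holder are $0$. We write
$$o_n=\eta_n\bar c_nW_n .$$

**Flows:** All our estimates have one form. Consider nonnegative processes and a filtration such that $a_n,F_n$ are $\mathcal F_n$-measurable and $d_n,K_n$ are $\mathcal F_{n+1}$-measurable. They form a *flow* if $F_1=0$ and
$$\mathbb E[d_n+F_{n+1}\mid\mathcal F_n]\le F_n+a_n,\qquad d_n+F_{n+1}\le K_n .$$
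The flow is *exact* if the first relation is an equality.

**Lemma 1.** *For a flow and $\alpha,\Lambda>0$, with probability at least $1-e^{-\Lambda}$,*
$$\sum_{n\le m}\frac{d_n}{1+\alpha K_n}\le\sum_{n\le m}a_n+\frac\Lambda\alpha\quad\text{for all }m .$$
*For an exact flow with constant $K_n=K$, we have $\mathbb E\,|\sum_{n\le m}(d_n-a_n)|\le2K\sqrt m$.*

*Proof.* Concavity of the logarithm gives
$$(1+\alpha F_{n+1})\,e^{\alpha d_n/(1+\alpha K_n)}\le1+\alpha(d_n+F_{n+1}).$$
The conditional expectation of the right side is at most $(1+\alpha F_n)e^{\alpha a_n}$. Hence
$$(1+\alpha F_{m+1})\exp\Big(\alpha\sum_{n\le m}\Big[\frac{d_n}{1+\alpha K_n}-a_n\Big]\Big)$$
is a nonnegative supermartingale starting at $1$. Ville's inequality gives the first statement.

In the exact case, $F_{m+1}+\sum_{n\le m}(d_n-a_n)$ is a martingale with increments bounded by $K$, and $0\le F_{m+1}\le K$. This gives the second. ∎

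**Lemma 2.** *Give each ticket a mark $g_n^i\ge0$ when it is issued, and let $p(i)$ be its program. Let $g$ and $p$ be the mark and program of the holder in cycle $n$. Then*
$$d_n=o_ng,\qquad F_{n+1}=\beta_nW_n\,g\,\bar v^{p}_{n+1},\qquad a_n=\sum_ib_n^ig_n^i\,\bar v_n^{p(i)},\qquad K_n=Hg$$
*form an exact flow, where $\mathcal F_n$ contains everything before the draw of cycle $n$.*

*Proof.* Given the draw, the agent obeys $p$, so $\eta_n\bar c_n+\beta_n\bar v_{n+1}^p$ has mean $\bar v_n^p$. Thus $d_n+F_{n+1}$ has mean $W_ng\bar v_n^p$. Averaging over the draw cancels $W_n$. The previous holder contributes $F_n$ and the new tickets contribute $a_n$. ∎

Note that $a_n$ contains values under uninterrupted control, while $d_n$ is observable.

**Lemma 3.** *For any agent, let $Q_n(s)$ be the trace of a test $s$. Then*
$$d_n=\eta_nc_nQ_n(s),\qquad F_{n+1}=\beta_nQ_n(s)v^\circ_{n+1},\qquad a_n=s_nv_n^\circ,\qquad K_n=H$$
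*form an exact flow for the filtration of histories. The same holds with $\bar c,\bar v^\circ$ in place of $c,v^\circ$.*

*Proof.* Given the history, $\eta_nc_n+\beta_nv_{n+1}^\circ$ has mean $v_n^\circ$. Multiply by $Q_n(s)$. ∎

## 4 The Time Bounded Agent

**Parameters:** Fix $\delta\in(0,1)$, a power of $2$. The agent works in epochs $r=0,1,\dots$ of length $T=2^r$. In epoch $r$ put
$$\Lambda=\big\lceil\log_2\big(2(r+1)(r+2)(N+1)^2/\delta\big)\big\rceil .$$
If $T<NH\Lambda$, the agent just announces the highest claim and follows its author throughout the epoch. Otherwise let $\varepsilon$ be the largest power of $2$ not exceeding $\sqrt{H\Lambda/(NT)}$, and put
$$\theta=\varepsilon/H,\qquad \kappa=N\varepsilon\le1 .$$

A set $P_0\subseteq P$ of programs is *exempt* from audit. It contains the program that always claims $0$, and by default nothing else.

A *critic* is a pair $(s,i)$ of a test and an index $i\in P\cup\{*\}$. The critic $(s,p)$ suspects that $p$ is better than the agent on the cycles selected by $s$. The critic $(s,*)$ suspects that the agent earns less than it announces on those cycles.

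**The algorithm:** At the start of an epoch no program is suspended. The pot, the traces, the scores $R(s,i)$ and the accounts $D_p,I_p$ are zero. The programs themselves are not restarted. In cycle $n$ of the epoch:

1. Run all programs. The *leader* $p_n$ is an unsuspended program with the highest claim. Announce $w_n^\circ=w_n^{p_n}$.
2. Let $\lambda_n(s,i)\propto e^{\theta R(s,i)}$ be a distribution on critics. For each $i$ issue a ticket with stake $b_n^i=\sum_s\lambda_n(s,i)s_n$. It names $i$ if $i\in P$, and $p_n$ if $i=*$.
3. Hold the lottery, obey the holder, and receive $c_n$.
4. Put $f_n(s)=\eta_n\bar c_nQ_n(s)$ and $z_n(s,*)=s_n\bar w_n^\circ$. If the holder has index $p\in P$ and was issued in cycle $\tau$, put
$$z_n(s,p)=\frac{o_n\,s_\tau}{b_\tau^p+\varepsilon}.$$
All other $z_n(s,p)$ are $0$. Round $f_n,z_n$ down, by at most $\varepsilon$, to nonnegative multiples $\tilde f_n,\tilde z_n$ of $\varepsilon/4$. Add $\tilde f_n(s)-\tilde z_n(s,i)$ to $R(s,i)$.
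5. Add $b_n^*\bar w_n^\circ$ to $I_{p_n}$. If the holder has index $*$ and names $p$, add $o_n$ to $D_p$.
6. Suspend $p\notin P_0$ for the rest of the epoch if
$$D_p>(1+\kappa)I_p+2H\Lambda/\kappa .$$
The suspension may be omitted while the excess is at most $1$.

Suspension only bars a program from being the leader.

**Main theorem:** *Let $\rho$ be any environment in which the exempt programs are valid; by default this is no restriction. With probability at least $1-\delta$, the following hold for all $T$ and all tests $s$, with*
$$\Gamma(T)=O\Big(\sqrt{2^lHT\,\big(l+\log(1/\delta)+\log\log(4T)\big)}\Big).$$

*(a) For every $p\in P$, valid or not, $\ \sum_{k\le T}s_k\,(v_k^p-v_k^\circ)\le\Gamma(T)$.*

*(b) For every $p\in P$ that is valid in $\rho$, provably or not, $\ w_k^\circ\ge w_k^p$ in every cycle $k$.*

*(c) $\ \sum_{k\le T}s_k\,(w_k^\circ-v_k^\circ)\le\Gamma(T)$.*

*The default agent has size $O(\log(ltH/\delta))$ and no setup phase. Its time in cycle $k$ is $O\big(2^l\,(t+\mathrm{poly}(l+\log(ktH/\delta)))\big)$.*

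Part (b) is Hutter's order relation along the actual history. Part (c) gives it force, since the agent earns the highest valid claim even when its author changes in every cycle. Part (a) does not involve claims at all.

The proof occupies the next four paragraphs. Fix an epoch and put $\Gamma=\sqrt{NHT\Lambda}$. If $T<NH\Lambda$, then (b) is immediate and the sums in (a) and (c) are at most $T\le\Gamma$. Otherwise
$$\varepsilon T\le N\varepsilon T\le\Gamma,\qquad H\Lambda/\varepsilon\le2\Gamma,\qquad NH\Lambda\le\Gamma. \tag{2}$$
Sums below run over $n\le m$, for an arbitrary $m\le T$.

**Statistical estimates:** We apply Lemma 1 at most $N+N^2+N+1=(N+1)^2$ times. The total failure probability in epoch $r$ is at most $\delta/(2(r+1)(r+2))$.

*The agent's value.* Lemma 3 with $\alpha=\varepsilon/H$ gives $\sum\eta_nc_nQ_n(s)\le\sum s_nv_n^\circ+\varepsilon T+H\Lambda/\varepsilon$. By (1), $\sum\eta_nQ_n(s)\ge\sum s_n-H$. Subtracting,
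$$\sum s_n\bar v_n^\circ\le\sum f_n(s)+4\Gamma. \tag{3}$$

*A program's value.* Given $s$ and $p$, mark the ticket of index $p$ with $s_n/b_n^p$, and all other tickets with $0$. If $b_n^p=0$, then $s_n=0$ and we use the mark $0$. With $\alpha=\varepsilon/H$, a holder of index $p$ has
$$\frac{d_n}{1+\alpha K_n}=\frac{o_ns_\tau}{b_\tau^p+\varepsilon s_\tau}\ge z_n(s,p).$$
So Lemma 2 gives
$$\sum z_n(s,p)\le\sum s_n\bar v_n^p+2\Gamma. \tag{4}$$

*Valid claims.* Let $p$ be valid. Mark the tickets of index $*$ that name $p$ with $1$, and all others with $0$. Take $\alpha=\kappa/H$. Since $\bar v_n^p\le\bar w_n^p$, Lemma 2 gives, at all times,
$$D_p\le(1+\kappa)I_p+2H\Lambda/\kappa. \tag{5}$$
Hence no valid program is suspended, which proves (b).

*Waste.* Suppose the holder in cycle $n$ has index $p\in P$ and was issued in cycle $\tau$. Put
$$u=\frac{\varepsilon}{b_\tau^p+\varepsilon},\qquad A=\sum_{\tau\le j<n}\eta_j,$$
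$$\psi_n=\min\{1,\,u(2+3A)\},\qquad \phi_n=\min\{1,\,u(5+3A+3\eta_n)\}.$$
For a holder of index $*$, let $\psi_n=\phi_n$ be $1$ if its program was suspended before cycle $n$, and $0$ otherwise. Consider
$$d_n=\eta_nW_n\psi_n,\qquad F_{n+1}=\beta_nW_n\phi_n,\qquad K_n=H.$$

For index $p$, direct calculation gives $\eta_n\psi_n+\beta_n\phi_n\le\min\{1,u(5+3A)\}$. For a previous holder this bound equals $\phi_{n-1}$, and for a new ticket it is at most $5u$. The new tickets therefore contribute at most $\sum_p5\varepsilon b_n^p/(b_n^p+\varepsilon)\le5N\varepsilon$ to $\mathbb E[d_n+F_{n+1}\mid\mathcal F_n]$.

A new ticket of index $*$ contributes nothing. An old one contributes at most $F_n$, plus $H$ if a suspension has just occurred.

We thus have a flow with $\sum a_n\le5N\varepsilon T+NH$. Lemma 1 with $\alpha=1/H$ gives
$$\sum\eta_nW_n\psi_n\le2(5N\varepsilon T+NH+H\Lambda)\le14\Gamma. \tag{6}$$

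**No critic reaches a high score:** The argument is now deterministic. Let $Z_n=\sum_{s,i}e^{\theta R(s,i)}$ at the start of cycle $n$, and write $\langle\lambda_n,\cdot\rangle$ for the average over critics. Put
$$G_n=\langle\lambda_n,e^{\theta\tilde f_n}-1\rangle,\qquad L_n=\langle\lambda_n,1-e^{-\theta\tilde z_n}\rangle .$$
Since $e^{x-y}\le e^x-1+e^{-y}$ for $x,y\ge0$, we have $Z_{n+1}/Z_n\le1+G_n-L_n$. There are $N(N+1)\le e^\Lambda$ critics, so after cycle $m$
$$\theta R(s,i)\le\Lambda+\sum(G_n-L_n). \tag{7}$$
We show that $\sum G_n$ and $\sum L_n$ are both close to $\theta\sum o_n$.

*Upper bound on $G_n$.* We have $\theta f_n\le\varepsilon\eta_n\le1$. Each $Q_n(s)$ is at most the trace of the constant $1$, so (1) gives $\sum\langle\lambda_n,f_n\rangle\le T$. Using $e^x-1\le x+x^2$ on $[0,1]$,
$$\sum G_n\le\theta\sum\langle\lambda_n,f_n\rangle+\theta\varepsilon T\le2\theta T. \tag{8}$$

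Next, $\lambda_{n+1}\ge\lambda_ne^{-\theta\tilde z_n}/(1+G_n)$, and the right side is at most $\lambda_n$. So the total variation distance between $\lambda_n$ and $\lambda_{n+1}$ is at most $1-(1-L_n)/(1+G_n)\le G_n+L_n$.

Let $\Delta_n=\langle\lambda_n,Q_n\rangle-W_n$. The total stake in cycle $n$ is $\langle\lambda_n,s_n\rangle$. Hence $\Delta_1=0$ and
$$\Delta_{n+1}=\beta_n\big(\langle\lambda_{n+1},Q_n\rangle-W_n\big)\le\beta_n\Delta_n+H(G_n+L_n).$$
Taking positive parts and telescoping gives $\sum\eta_n\Delta_n^+\le H\sum(G_n+L_n)$. Also $\langle\lambda_n,f_n\rangle\le o_n+\eta_n\Delta_n^+$. With both inequalities of (8) and $\theta H=\varepsilon$, we obtain
$$\sum G_n\le\theta\sum o_n+\varepsilon\sum L_n+3\theta\varepsilon T. \tag{9}$$

*Lower bound on $L_n$.* From $1-e^{-x}\ge xe^{-x}$ and the rounding rule,
$$L_n/\theta\ge\langle\lambda_n,z_ne^{-\theta z_n}\rangle-\varepsilon .$$
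The critics $(s,*)$ have $z_n\le1$. They contribute at least $b_n^*\bar w_n^\circ-\varepsilon$ to this average.

Suppose the holder has index $p\in P$, with $\tau,u,A$ as above. It was the holder in all cycles $j=\tau,\dots,n$. In these cycles $\theta z_j(s,p)\le u\eta_j$ and $Z_{j+1}/Z_j\le e^{\varepsilon\eta_j}\le e^{2u\eta_j}$. Therefore $\lambda_n(s,p)\ge\lambda_\tau(s,p)e^{-3uA}$. The critics $(s,p)$ then contribute at least
$$o_n\,\frac{b_\tau^p}{b_\tau^p+\varepsilon}\,e^{-u(1+3A)}=o_n(1-u)e^{-u(1+3A)}\ge o_n-\eta_nW_n\psi_n .$$

It remains to account for $o_n$ when the holder has index $*$. If its program is already suspended, then $o_n\le\eta_nW_n\psi_n$.

Consider the cycles in which it names a given $p$ that is not yet suspended. Before the last such cycle, $D_p$ satisfied (5) up to an excess of $1$. This follows from step 6, or from (5) itself if $p$ is exempt. The last cycle adds at most $H$. Summing over $p$, and using $\sum_pI_p=\sum b_n^*\bar w_n^\circ\le T$, the total of $o_n$ over these cycles is at most
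$$\sum b_n^*\bar w_n^\circ+\kappa T+2H\Lambda/\varepsilon+2NH\le\sum b_n^*\bar w_n^\circ+7\Gamma .$$
Adding the cases and using (6),
$$\sum o_n\le\sum L_n/\theta+2\varepsilon T+14\Gamma+7\Gamma\le\sum L_n/\theta+23\Gamma. \tag{10}$$

By (1), $\sum o_n\le T$. So (9) and (10) give $\sum(G_n-L_n)\le27\theta\Gamma$, and (7) gives $R(s,i)\le29\Gamma$. Undoing the rounding, every critic satisfies
$$\sum f_n(s)-\sum z_n(s,i)\le30\Gamma. \tag{11}$$

**Combining the estimates:** For $i=p$, inequalities (3), (4) and (11) give $\sum s_n(v_n^p-v_n^\circ)\le36\Gamma$. For $i=*$, inequalities (3) and (11) give $\sum s_n(w_n^\circ-v_n^\circ)\le34\Gamma$.

Summing over the epochs that meet the first $T$ cycles gives (a) and (c), because the epoch lengths grow geometrically. The failure probabilities of all epochs sum to at most $\delta/2$.

**Computation time:** Each score has the form $R(s,i)=R'(s)-R''(s,i)$, where $R'$ accumulates $\tilde f$ and $R''$ accumulates $\tilde z$. For each $s$, at most two entries of $R''$ change per cycle. For each $s$ we keep the numbers $e^{-\theta R''(s,i)}$ in a binary tree of partial sums. Nodes are allocated when first changed, so starting an epoch costs $O(N)$ operations.

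To draw a new ticket, we choose $s$ with probability proportional to $s_n\sum_i\lambda_n(s,i)$ and descend its tree. The total stake, $b_n^*$, the winner's stake and all updates take $O(Nl)$ arithmetic operations.

Scores are stored exactly. Stakes and the pot are built from exponentials of scores by adding, multiplying and dividing nonnegative numbers. Floating point numbers of $\mathrm{poly}(l+\log(ktH/\delta))$ bits therefore suffice for steps 4 and 6. They also realize the lottery of cycle $k$ within total variation $\delta/(4k^2)$.

Couple this agent with one that uses exact lotteries and the same rounding rules. The two runs coincide except with probability $\delta/2$. The only estimate that mentions $v^\circ$ is (3). It holds for any agent, so we apply it directly to the implemented one. This completes the proof of the main theorem. ∎

**Relation to AIξ$^{tl}$:** Take an episodic horizon and $\rho=\xi$. If we are willing to pay for Hutter's proof search, we may exempt all the programs it certifies. Then $p^\circ\succeq^c p$ holds for each of them on every history and for all coin tosses, which is his conclusion. Parts (a)–(c) hold in addition.

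Without any proof search we obtain the following.

**Corollary.** *Let the default agent act in a computable environment $\mu$. With probability at least $1-2^{K(\mu)+O(1)}\delta$, parts (a) and (c) hold for the true $\mu$-values, and (b) holds for every program that is valid in $\xi$.*

*Proof.* Parts (a) and (c) are the theorem for $\rho=\mu$. Under $\xi$, a violation of (b) has probability at most $\delta$. This event is a disjoint union of events determined at finite times, according to the first violation. By universality, $\mu\le2^{K(\mu)+O(1)}\xi$ on finite histories [Hut00]. The agent and its coins are the same under both. ∎

## 5 Eliminating the Factor $2^l$

**Non-incremental programs:** In this section, programs and tests start every cycle with an empty work tape and random access to the stored history. They can therefore be run on demand. We sample a few of them per cycle and learn slowly.

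**The algorithm:** Fix an integer $M\ge2$ and put
$$\varepsilon=1/M,\qquad J=N(N+1),\qquad B=(20HJ^2N^2M^4)^2 .$$
A *round* consists of $B/M$ idle cycles followed by $B$ working cycles. In idle cycles the agent does its bookkeeping, acts arbitrarily and announces $0$.

Three things are fixed during the working cycles of a round:

- a distribution $\lambda\ge\varepsilon/J$ on critics;
- a distribution $\nu$ on programs;
- a set of *banned* programs, whose claims are replaced by $0$.

The pot starts at $0$. In working cycle $k$:

1. Draw $M$ programs independently from $\nu$. One with the highest claim is the leader $p_k$. Announce its claim as $w_k^\circ$.
2. Draw $M$ critics $(s,i)$ independently from $\lambda$. Each buys a ticket with stake $s_k/M$ that names $i$, or $p_k$ if $i=*$. Hold the lottery and obey the holder.
3. Draw one critic uniformly, run its test and program, and record the results. This *audit* has no effect on the current round.

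Let $U_k=\eta_k\bar c_k+\beta_kU_{k+1}$, with $U=0$ after the last working cycle. Write $v_k^*=v_k^{p_k}$, and let avg denote the average over the working cycles. At the end of the round the agent estimates
$$\begin{aligned}
\mathrm{adv}(s,i)&=\operatorname{avg}\ s_k\,(U_k-\bar v_k^i),\\
\mathrm{over}(s,p)&=\operatorname{avg}\ 1[p_k=p]\,s_k\,(\bar v_k^p-\bar w_k^\circ),\\
\mathrm{out}(p)&=\operatorname{avg}\ 1[w_k^p>w_k^\circ].
\end{aligned}$$
These are built from at most $5J$ averages, of two kinds.

- An average that does not involve $v$ is estimated from the audits of one suitable critic, each weighted by $J/B$.
- An average of $\chi_ks_k\bar v_k^i$, with $\chi_k=1$ or $\chi_k=1[p_k=p]$, is estimated from the tickets of the critic $(s,i)$. For $\mathrm{over}$ we take $i=*$. The estimate is the sum of $\chi_\tau o_n/(B\lambda(s,i))$ over the cycles $n$ whose holder was bought by this critic, where $\tau$ is the cycle of purchase.

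Estimates are computed to within $\varepsilon/N$ and clipped to $[-1,1]$. An unbanned $p$ is banned for the next $NM$ rounds if some estimate of $\mathrm{over}(s,p)$ exceeds $2\varepsilon/N$.

Finally, form exponential weights with rate $\varepsilon$ from the cumulative estimates of $\mathrm{adv}$ and of $\mathrm{out}$. The next $\lambda$ and $\nu$ are dyadic distributions within $\ell_1$-distance $3\varepsilon$ of these two distributions, with $\lambda\ge\varepsilon/J$.

**Theorem 2.** *This agent needs no setup, runs at most $2M+3$ programs per cycle, and takes time*
$$O\big(M\,(t+\mathrm{poly}(l+\log(ktHM)))\big)$$
*in cycle $k$. In every environment and for every $T$, each of*
$$\max_{s,p}\sum_{k\le T}s_k(v_k^p-v_k^\circ),\qquad \max_{p\ \mathrm{valid}}\#\{k\le T:w_k^p>w_k^\circ\},\qquad \max_s\sum_{k\le T}s_k(w_k^\circ-v_k^\circ)$$
*has expectation at most $O(T/M)+2^{O(l)}H^2M^9$. The constant in $O(T/M)$ is absolute.*

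*Proof.* The bookkeeping takes $O(B)$ arithmetic operations per round, hence $O(M)$ per idle cycle. The first idle phase initializes the tables. This gives the time bound. We implement the lotteries of a round within total variation $\varepsilon^2/(2N)$, and compute first with exact lotteries, conditionally on the past rounds.

*Accuracy.* Given the rest of the round, the audits are independent and uniform. So an audit estimate has mean absolute error at most $J/\sqrt B$.

For a ticket estimate, give the critic's tickets the mark $\chi_k/\lambda(s,i)\le JM$. Averaging Lemma 2 over the draws in step 2 gives an exact flow with $a_k=\chi_ks_k\bar v_k^i$ and $K=HJM$. By Lemma 1, the mean absolute error is at most $2HJM/\sqrt B$.

The errors of all the averages thus total at most $1/(2N^2M^3)$ in expectation. Call a round *accurate* if every final estimate is within $2\varepsilon/N$ of its target. By Markov's inequality, and allowing for the implementation, a round is inaccurate with probability at most $\varepsilon^2/N$.

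*Average of* out. Among $M+1$ independent draws from $\nu$, the last is strictly highest with probability at most $1/(M+1)$. Hence $\mathbb E\langle\nu,\mathrm{out}\rangle\le\varepsilon$.

*Average of* adv. Let $\hat b_k$ be the total stake in cycle $k$, and let $b_k=\langle\lambda,s_k\rangle$ be its mean. The $\lambda$-average of the unrounded ticket estimates of $\operatorname{avg}s_k\bar v_k^i$ equals
$$\frac1B\sum_no_n=\operatorname{avg}\ \hat b_kU_k .$$
Therefore
$$\mathbb E\langle\lambda,\mathrm{adv}\rangle\le\mathbb E\operatorname{avg}\,(b_k-\hat b_k)U_k+\varepsilon .$$

To bound the right side, realize the lottery by keys. A ticket of stake $b$ receives an independent exponential key of rate $b$. After cycle $n$ the holder's key is divided by $\beta_n$, and the smallest key holds. (Rate $0$, or division by $0$, gives key $\infty$.) The minimum of independent exponentials is exponential with the summed rate, and it is independent of which one is smallest. By induction, this is the same lottery.

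Condition on everything before step 2 of cycle $k$. Let $\sigma_j\in[0,1/M]$ be the stake of the $j$-th critic drawn. Let $U_k^{(j)}$ be the value of $U_k$ when this ticket is deleted and all other randomness is kept. Then $U_k^{(j)}$ is independent of $\sigma_j$. It equals $U_k$ unless the ticket wins in cycle $k$. Consequently
$$\big|\mathbb E[(\sigma_j-\mathbb E\sigma_j)U_k]\big|=\big|\mathbb E[(\sigma_j-\mathbb E\sigma_j)(U_k-U_k^{(j)})]\big|\le\frac1M\Pr[\text{ticket }j\text{ wins}].$$
Summing over $j$ gives $|\mathbb E(\hat b_k-b_k)U_k|\le\varepsilon$. So $\mathbb E\langle\lambda,\mathrm{adv}\rangle\le2\varepsilon$. The implementation changes both averages by $O(\varepsilon)$.

*Learning.* Consider $R$ complete rounds. For gains in $[-1,1]$, exponential weights with rate $\varepsilon$ fall short of the best of at most $J$ coordinates by at most $\varepsilon R+M\ln J$. This follows from $e^x\le1+x+x^2$ as in (7). Together with accuracy and the two averages,
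$$\mathbb E\max_{s,i}\sum_{\text{rounds}}\mathrm{adv}(s,i)\quad\text{and}\quad\mathbb E\max_p\sum_{\text{rounds}}\mathrm{out}(p)\quad\text{are at most }O(\varepsilon R)+M\ln J. \tag{12}$$

*The three bounds.* We have $\sum_ks_kU_k=\sum_n\eta_n\bar c_nQ_n(s)$ within a round. By Lemmas 1 and 3, applied to the implemented agent,
$$\mathbb E\max_s\big|\operatorname{avg}s_k(\bar v_k^\circ-U_k)\big|\le2NH/\sqrt B\le\varepsilon .$$
So (12) bounds the first quantity of the theorem on the working cycles.

A valid program has $\mathrm{over}(s,p)\le0$, so it is banned only after an inaccurate round. The expected number of rounds in which any valid program is banned is at most $NM\cdot R\varepsilon^2/N=\varepsilon R$. With (12), this bounds the second quantity.

For the third quantity, note that
$$\operatorname{avg}s_k(U_k-\bar w_k^\circ)=\mathrm{adv}(s,*)+\sum_p\mathrm{over}(s,p).$$
Banned programs have $\mathrm{over}\le0$. In an accurate round that causes no new ban, the last sum is therefore at most $4\varepsilon$. In any round it is at most $1$. At most $N(R/(NM)+1)=\varepsilon R+N$ rounds cause a new ban. Now apply (12).

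Multiply these bounds by $B$. Idle cycles and the last incomplete round add $O(\varepsilon T+B)$. The total is $O(\varepsilon T)+O(B(M\ln J+N))$, as stated. ∎

## 6 Lower Bounds

**Number of cycles:** We adapt the two-state construction of [Jak10].

**Theorem 3.** *Let $h_k=H\ge2$, and let $P$ contain $n\ge2$ programs with distinct constant outputs. For every agent, computable or not, and every $T\ge nH$, there are an environment and a program $p$ with*
$$\mathbb E\sum_{k\le T}(v_k^p-v_k^\circ)\ge\sqrt{nHT}/1536 .$$

*Proof.* The environment has a visible state $\sigma_k\in\{0,1\}$, with $\sigma_1=0$ and $c_k=\sigma_k$. The state flips with probability $q=1/(3H)$. The exception is that one special output $a$, in state $0$, flips it with probability $q(1+\Delta)$, where $\Delta=\frac14\sqrt{nH/T}$. Put $\beta=1-1/H$.

For the program $p$ that always outputs $a$, the values of the two states differ by
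$$d=\frac{1/H}{1/H+\beta q(2+\Delta)}\ge\frac12 .$$
Unrolling the recursion for the return gives
$$\mathbb E(v_k^p-v_k^\circ)=\beta q\Delta d\sum_{m\ge k}\beta^{m-k}\Pr\nolimits_a[\sigma_m=0,\ y_m\ne a].$$
For $m\ge H$ we have $\sum_{k\le m}\beta^{m-k}\ge H/2$. So the sum in the theorem is at least
$$\frac\Delta{24}\sum_{H\le m\le T}\Pr\nolimits_a[\sigma_m=0,\ y_m\ne a].$$

Let $\Pr_0$ be the law with no special output. Under it, $\Pr_0[\sigma_m=0]\ge\frac12$. Hence $\Pr_0[\sigma_m=0,\,y_m\ne a]\ge\frac14$ on average over $a$.

Each use of $a$ contributes at most $\Delta^2/(2H)$ to the relative entropy of $\Pr_0$ from $\Pr_a$. By Pinsker's and Jensen's inequalities, the average total variation over $T$ cycles is at most $\sqrt{T\Delta^2/(4nH)}=\frac18$. Some $a$ therefore gives at least $\frac\Delta{24}\cdot\frac T2\cdot\frac18$. ∎

If the output space and $t$ are large enough, $P$ contains $2^{l-O(\log l)}$ constant programs. Part (a) of the main theorem is then optimal up to a factor polynomial in $l$ and the logarithmic confidence terms.

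**Time per cycle:** In the *black box model* the programs are arbitrary functions, and the agent learns about them only through calls. A call runs one program for one cycle of the actual history. A non-incremental program can be called directly on the current cycle. An incremental one must be taken through the cycles in order. Both of our agents use programs only in this way.

**Theorem 4.** *Let $H=1$, and let the agent make at most $M$ calls per cycle.*

*(i) For every $T$ there is an environment, with two programs and $4M$ tests, all non-incremental, such that some $s,p$ have $\mathbb E\sum_{k\le T}s_k(v_k^p-v_k^\circ)\ge T/(16M)$.*

*(ii) If $M\le N/400$ and $T\ge N$, there is an environment with $N$ incremental programs such that some $p$ has $\mathbb E\sum_{k\le T}(v_k^p-v_k^\circ)\ge T/4$.*

*Proof.* In both parts we choose the instance at random and then fix a good choice.

(i) The programs output the constants $0$ and $1$. The tests are indexed by pairs $(j,a)$ with $j\le2M$ and $a\in\{0,1\}$. In each cycle one test $(j,a)$, chosen uniformly and independently, has weight $1$, and the others have weight $0$. The output $a$ earns credit $1$ and any other output earns $0$.

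The agent finds this test with probability at most $\frac14$. The guess it makes after $M$ unsuccessful calls is right with probability at most $\frac12$. So it errs in at least $T/4$ cycles in expectation. Pair each test $(j,a)$ with program $a$. The $4M$ expected sums add up to the expected number of errors.

(ii) In cycle $k$, program $i$ outputs $(i,\pi_{ik})$, where the passwords $\pi_{ik}$ are independent and uniform among $16$ values. This output earns credit $1$, provided that index $i$ earned no credit in the preceding $\lfloor N/2\rfloor$ cycles. All other outputs earn $0$. The input consists of the credit only.

At least half of the programs have value $1$ in each cycle. So some $p$ has $\mathbb E\sum_kv_k^p\ge T/2$.

The agent earns at most $T/8$ in the first $T/8$ cycles. After that, it can know a current password only for a program it has called at least $T/8$ times. There are at most $8M$ such programs, and each yields credit at most $2T/N+1$ times. Guessed passwords yield at most $T/16$ in expectation. The total is at most $3T/16+24MT/N\le T/4$. ∎

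So in the black box model, the number of calls in Theorem 2 is optimal up to a constant factor once there are at least $4M$ tests. For incremental programs, so is the number of calls in the main theorem.

## 7 Outlook & Discussion

**Limitations:**

- *Horizons.* Hutter's comparison of claims allows any horizon function. Our results cover episodic and discounted horizons, and some restriction is needed for true values. Take a sliding window of two cycles and an environment of period three. In phase 2 the agent chooses between credit $\frac12$ at once and credit $1$ in phase 3. All other credits are $0$. The window starting in phase 1 favors the first choice, and the window starting in phase 2 favors the second. Every agent loses a total of $\frac12$ per period on the two tests that select these phases.
- *Single cycles.* Part (a) cannot hold cycle by cycle. For $H=1$, an environment can simulate the agent and reward the less likely of two outputs. One of two constant programs then beats the agent by at least $\frac12$ in every cycle. This is the usual diagonal argument; compare [Lat11, Oes23].
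- *Traps.* Values are compared from the history that actually occurred. Irreversible mistakes are therefore not charged repeatedly. By the heaven and hell example of [Hut00], no agent can always avoid them.
- *Costs.* Our agents use random bits, and their bookkeeping adds a polylogarithmic term to $t$. The bounds become informative only after a number of cycles exponential in $l$, which Theorem 3 shows to be necessary.

**Open questions:** Theorem 4 concerns black boxes. We do not know whether access to the code of incremental programs helps. We have also not optimized the additive term in Theorem 2.

## 8 Conclusions

For episodic and discounted horizons, the proof search of AIξ$^{tl}$ can be dropped and its guarantee strengthened at the same time. The resulting agent outbids all valid programs and earns its own claims. Up to a nearly optimal error, no bounded test can exhibit a bounded program with higher true value. For non-incremental programs, the factor $2^l$ moves from the time per cycle into an additive error term. Its place is taken by the inverse of the desired error rate.

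## Literature

[Aue02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32, 2002.

[Bau99] E. Baum. Toward a model of intelligence as an economy of agents. *Machine Learning* 35, 1999.

[Blu07] A. Blum, Y. Mansour. From external to internal regret. *JMLR* 8, 2007.

[Che20] Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. *ACM Trans. Econ. Comput.* 8, 2020.

[Cor09] G. Cormode, V. Shkapenyuk, D. Srivastava, B. Xu. Forward decay: a practical time decay model for streaming systems. *ICDE*, 2009.

[Efr06] P. Efraimidis, P. Spirakis. Weighted random sampling with a reservoir. *Inform. Process. Lett.* 97, 2006.

[Ele25] E. Elelimy, D. Szepesvari, M. White, M. Bowling. Rethinking the foundations for continual reinforcement learning. arXiv:2504.08161, 2025.

[Far06] D. P. de Farias, N. Megiddo. Combining expert advice in reactive environments. *J. ACM* 53, 2006.

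[Far21] G. Farina, A. Celli, T. Sandholm. Efficient decentralized learning dynamics for extensive-form coarse correlated equilibrium. arXiv:2109.08138, 2021.

[Hut00] M. Hutter. A theory of universal artificial intelligence based on algorithmic complexity. arXiv:cs/0004001, 2000.

[Hut02] M. Hutter. The fastest and shortest algorithm for all well-defined problems. *Int. J. Found. Comput. Sci.* 13, 2002.

[Jak10] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR* 11, 2010.

[Kat19] S. Katayama. Computable variants of AIXI which are more powerful than AIXItl. *J. Artificial General Intelligence* 10, 2019.

[Kim26] Y. Kim, J. Lee. A model-free universal AI. arXiv:2602.23242, 2026.

[Lat11] T. Lattimore, M. Hutter. Asymptotically optimal agents. *ALT*, 2011.

[Liu20] S. Liu, H. Su. Regret bounds for discounted MDPs. arXiv:2002.05138, 2020.

[Neu15] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NIPS*, 2015.

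[Ngu24] Q. Nguyen, N. Mehta. Near-optimal per-action regret bounds for sleeping bandits. arXiv:2403.01315, 2024.

[Oes23] C. Oesterheld, A. Demski, V. Conitzer. A theory of bounded inductive rationality. *TARK*, 2023.

[Pol05] J. Poland, M. Hutter. Defensive universal learning with experts. *ALT*, 2005.

[Sch07] J. Schmidhuber. Gödel machines: fully self-referential optimal universal self-improvers. In *Artificial General Intelligence*, Springer, 2007.

[Ven11] J. Veness, K. S. Ng, M. Hutter, W. Uther, D. Silver. A Monte-Carlo AIXI approximation. *JAIR* 40, 2011.
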